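# What Does a Self-Score Cost? Capacity Laws for Compiling LoRA into a Prefix

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a prefix be to replace a low-rank adapter at a frozen attention head? Mondal and Shihab (2026) show that $2r$ slots suffice for a rank-$r$ value update when the query exposes the adapter's coordinates and the token's self-score is constant. We show that the second hypothesis hides an exponential cost. First, capacity: when the self-score is a quadratic function of the query and the frozen value varies in a direction the query cannot see, the logarithm of the optimal slot count is the water-filling capacity of the self-score's Hessian, up to a universal factor and an additive logarithm. This holds for every nonzero exposed update, with unrestricted keys and values. At one head of width 64, a 10% error requires more than $10^{11}$ slots. Second, signature: in fixed dimension we determine the slot count up to constant factors, jointly in logit scale and tolerance. At scale $\lambda$ and fixed small tolerance, each convex direction costs a factor $\sqrt\lambda$ and each concave direction costs a factor $\lambda$. Third, context: the laws carry over to value and query adapters on long Gaussian contexts. All results concern uniform error at a single head.

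## 1 Introduction

A prefix competes with the content for attention. To add a prescribed correction to the output, its contribution must therefore keep pace with the content's attention mass. For a one-token input that mass is $e^{s}$, where the self-score $s$ is the scaled inner product of the token's query and its own key.

The signed construction of Mondal and Shihab (2026) assumes that $s$ is constant. It then compiles an exposed rank-$r$ value update to any tolerance with $2r$ slots. But queries and keys are both linear in the token, so $s$ is ordinarily quadratic. Their observability test does not detect the difficulty, since the target remains a function of what the prefix sees. Their common-query test is passed at each query separately. It is thus open whether a better construction could drop the hypothesis and keep a short prefix.

We show that none can, and we identify what replaces adapter rank as the measure of cost. Our contributions are:

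- **Capacity.** For every Hessian, the optimal slot count is exponential in a Gaussian channel capacity, up to a polynomial factor (Section 4).
- **Signature.** In fixed dimension we give matching bounds at all logit scales $\lambda\ge1$ and all small tolerances. A tolerance-independent slot count exists exactly when the self-score is affine. For a family of wide heads we also find the exact exponent (Section 5).
- **Context.** On long Gaussian contexts, the log-partition function acts as a convex self-score, with no relation required between the query and key matrices (Section 6).

## 2 Related work

We use the interface of Mondal and Shihab (2026), which rests on the prefix decomposition of Petrov et al. (2024). Their lower bounds are error floors. Ours concern targets that have no floor but need very long prefixes. Gupta et al. (2026) compare the output subspaces available to prefixes and LoRA. Such a comparison cannot give our bounds, which already hold for scalar outputs.

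Several recent lower bounds count other attention resources. Usami et al. (2026) prove that fusing heads can require exponentially many key–value pairs, for exact equality or for approximation on an unbounded domain. Cohen (2026) and Chen et al. (2026) treat subsets and streaming summaries of worst-case caches. Closest in method, Sui et al. (2026) use a Gaussian grid to show that the approximation rank of an attention matrix can grow as the square root of the logit scale per dimension, at fixed dimension and tolerance. We use the same device for convex directions. It gives neither the dimension-free law nor the larger cost of concave directions. The three one-dimensional rates in Theorem 6 also occur in the optimal degree of polynomial approximations to $e^{\pm x}$ (Aggarwal and Alman, 2022). Here they are proved for multivariate sums with arbitrary real exponents.

Our tools are classical. They are the Prony–Kronecker rank bound for exponential sums, the trace–Frobenius rank inequality (see Alon, 2009), Mahler's (1962) coefficient inequality, and Gaussian random features (Rahimi and Recht, 2007; Choromanski et al., 2021).

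## 3 A head with a varying self-score

A prefix $S=\{(\kappa_t,\nu_t)\}_{t=1}^m$, with $m\ge1$, has freely chosen keys and values. If the content has query $q$, partition $Z$ and frozen output $h$, the prefixed output is

$$h_S=\frac{Zh+N_S}{Z+Z_S},\qquad Z_S=\sum_t e^{q^\top\kappa_t/\sqrt{d_k}},\qquad N_S=\sum_t e^{q^\top\kappa_t/\sqrt{d_k}}\nu_t .$$

For a one-token input $x$ we have $Z=e^s$ and $h=W^Vx$. The target of a value update is $h+\Delta W^Vx$. Norms are Euclidean or operator norms, and $\mathbb B$ is the closed unit ball of $\mathbb R^k$.

**Assumption 1 (Exposed score, hidden value).** The inputs are $x=(1,z,y)$ with $z\in\mathbb B$ and $|y|\le1$. The query is an injective linear function of $(1,z)$. The matrices $W^K$ and $\Delta W^V\neq0$ ignore $y$, whereas $W^V$ does not.

Prefix logits are then arbitrary affine functions of $z$, and

$$s(z)=s_0+s_1^\top z+\tfrac12z^\top Hz,\qquad W^Vx=v(z)+yu,\qquad \Delta W^Vx=D(z).$$

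Here $v$ and $D$ are affine and $b=\|u\|>0$. Every symmetric $H$ arises for some $W^K$. We choose coordinates in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. When $s$ is constant, the hypotheses of the $2r$-slot construction hold.

Let $r\le k+1$ be the rank of the update. Scale outputs so that the adapter effect $\max_{\mathbb B}\|D\|$ equals one. Write $M(\epsilon)$ for the least number of slots that achieves uniform error at most $\epsilon$. An *$n$-term exponential sum* is a function $\sum_{t\le n}c_te^{w_t^\top z}$ with real parameters.

**Lemma 2 (A prefix must reproduce the partition).**

(a) If an $n$-term exponential sum $F$ satisfies $|e^{-s}F-1|\le\epsilon/2$ on $\mathbb B$, then $M(\epsilon)\le(r+1)n$.

(b) There is a function $f(z)=f_0+f_1^\top z$, depending only on $D$, with $f_0\ge0$ and $f_0+\|f_1\|=1$, for which the following holds. Every $m$-slot prefix with error at most $\epsilon<b$ yields a function $F(z)=\sum_{t\le m}c_t(z)e^{w_t^\top z}$ with affine $c_t$, and a function $\rho:\mathbb B\to[0,\epsilon/b]$, such that

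$$|(1-\rho)e^{-s}F-f|\le\epsilon\quad\text{on }\mathbb B.\tag{1}$$

The kernel $(z,z')\mapsto F(z+z')$ has rank at most $2m$.

*Proof sketch.* The prefix cannot see $y$, so it must leave attention on the content to let $yu$ through. Its numerator must then track $e^sD$. Conversely, slots with vanishing mass and large values realize any exponential sum (Appendix A).

Requiring the query to determine the self-score is the favorable case for a prefix. Without it, no length may suffice.

**Proposition 3 (An unexposed score gives a floor).** At any head, let one-token inputs $x,x'$ have the same query, the same frozen value, and the same unit-norm correction. Suppose $s(x')-s(x)=\gamma>0$. Suppose also that the domain contains $x\pm x_\circ$, where $x_\circ$ changes only the frozen value, by a vector of norm $b$. Then every prefix with error $\epsilon<\min(1,b)$ satisfies

$$2\epsilon\ge(1-\epsilon)(1-\epsilon/b)(e^\gamma-1).$$

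*Proof sketch.* The two corrections have equal numerators and unequal denominators (Appendix A).

## 4 The slot count is exponential in capacity

Define

$$C(H)=\max\Big\{\tfrac12\sum_i\log(1+|\lambda_i|p_i):\ p_i\ge0,\ \sum_ip_i\le1\Big\}.$$

This is the capacity of parallel Gaussian channels with gains $|\lambda_i|$ and unit total power. Water-filling computes it (Cover and Thomas, 2006).

**Theorem 4 (Capacity law).** There is a universal constant $c$ such that, under Assumption 1 and for $0<\epsilon<\frac12\min(1,b)$,

$$(1-2\epsilon)^3\,C(H)-\log\frac{18}{\epsilon^4}\ \le\ \log M(\epsilon)\ \le\ c\Big(C(H)+\log\frac k\epsilon\Big).$$

More precisely, let $\epsilon<\tau<1$, let $g\sim N(0,\operatorname{diag}(p_i))$ for any $p_i\ge0$, and put $P_\tau=\Pr(\|g\|\le1-\tau)$. Then

$$M(\epsilon)\ge\frac18\left[\frac{P_\tau(\tau-\epsilon)(1-\epsilon/b)}{1+\epsilon}\right]^2\prod_i(1+|\lambda_i|p_i)^{1/2}.\tag{2}$$

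*Proof sketch.* Evaluate $F$ at midpoints of random queries, reflecting the concave coordinates of one of them. After row and column scaling, this gives a kernel of rank at most $2m$ with a large diagonal and Gaussian decay. Comparing its trace with its Frobenius norm proves (2). For the upper bound, eigenvalues much larger than $C(H)$ are few and are handled by polynomials. The rest are handled by truncated random features (Appendix B).

At fixed $b$ and $\epsilon$, a family of heads therefore admits prefixes of length polynomial in $k$ if and only if $C(H)=O(\log k)$. The rank of the adapter does not enter this criterion.

**Corollary 5 (A head of width 64).** Let $x=(1,\xi,y)$ with $\xi\in\mathbb R^{63}$, $\|\xi\|^2\le756$ and $|y|\le1$. Let the query and key both equal $(1,\xi)$, and let $b=1$. Every exposed value update with unit effect has $M(0.1)>10^{11}$. If the key matrix is replaced by zero, a rank-one update needs at most two slots at every tolerance.

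*Proof.* With $z=\xi/\sqrt{756}$ we have $H=189I$. Take $\tau=0.15$ and $p_i=0.85^2/63$. Then $P_\tau=\Pr(\chi^2_{63}\le63)>1/2$, and (2) gives

$$M(0.1)\ge5.2\times10^{-5}\times3.1675^{31.5}>10^{11}.$$

The last claim is the $2r$-slot construction. ∎

These inputs have squared norm below 768, the squared norm of a unit-RMS state at GPT-2 width. The head is a constructed example.

## 5 Concave directions cost twice as much

Capacity ignores the signs of the eigenvalues. The finer asymptotics depend on them.

**Theorem 6 (Exact order in fixed dimension).** Fix $k$, $D$, $b$, and a symmetric matrix $H_0$ with $k_+$ positive and $k_-$ negative eigenvalues. There is $\epsilon_0>0$ such that, for $H=\lambda H_0$ with $\lambda\ge1$, for $0<\epsilon\le\epsilon_0$, and with $L=\log(1/\epsilon)$,

$$M(\epsilon)\asymp\begin{cases}(\lambda L)^{k_+/2}\,\lambda^{k_-},&L\le\lambda,\\[6pt]\left(\dfrac{L}{\log(eL/\lambda)}\right)^{k_++k_-},&L\ge\lambda.\end{cases}$$

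The implied constants and $\epsilon_0$ depend only on the fixed data.

*Proof sketch.* The upper bounds are products of one-dimensional approximations. The main difficulty is the lower bound of $\lambda$ per concave direction. On a grid that fine, the smallest singular values of the Gaussian kernel lie far below the permitted error, so a perturbation argument fails.

Instead, we use the fact that the approximant itself decays in the concave directions. Up to an exponentially small term, it defines a convolution with a finitely supported, matrix-valued filter. The determinant of the filter's symbol is a polynomial that we can bound below at one point. Mahler's inequality then bounds it below on average, which forces high rank (Appendix C).

**Corollary 7 (When a fixed length suffices).** Under Assumption 1, $M(\epsilon)$ stays bounded as $\epsilon\to0$ if and only if $H=0$. Otherwise,

$$M(\epsilon)\asymp\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{\operatorname{rank}H}.$$

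*Proof.* Take $H_0=H$ and $\lambda=1$. ∎

In this setting, the constant self-score hypothesis can thus be relaxed to an affine self-score and no further.

Theorem 6 also tests the constants in Theorem 4. For $H_0\ne0$ we have $C(\lambda H_0)=\frac12(k_++k_-)\log\lambda+O(1)$. At fixed small $\epsilon$, it follows that

$$\frac{\log M(\epsilon)}{C(\lambda H_0)}\longrightarrow\frac{k_++2k_-}{k_++k_-}\qquad(\lambda\to\infty).$$

The lower coefficient in Theorem 4 therefore cannot exceed one, and the upper coefficient cannot be less than two. The factor two persists in high dimension.

**Theorem 8 (Exact exponent for wide concave heads).** Let $H=-\lambda I_k$, and let $D$ be a constant unit vector, which is a rank-one update. Fix $b$ and $0<\epsilon<\min(1,b)$. If $k\to\infty$ with $\log k=o(\lambda)$ and $\lambda=o(k)$, then

$$\log M(\epsilon)=(1+o(1))\lambda=(2+o(1))\,C(H).$$

*Proof sketch.* Differences of nearly orthogonal vectors give the lower bound, and random cosine features match it (Appendix D).

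For $b\ge1$ this is an all-or-nothing threshold. Fix $\delta\in(0,1)$. With at most $e^{(1-\delta)\lambda}$ slots, the best prefix leaves asymptotically the whole adapter effect. With $e^{(1+\delta)\lambda}$ slots, it leaves asymptotically none.

## 6 Long contexts create their own self-score

For one token, Assumption 1 requires the query to determine the key. Long Gaussian contexts remove this restriction.

Consider a head whose readout state $x(z)$ is affine in $z\in\mathbb B$, with query an injective linear function of $(1,z)$. Suppose some direction $x_\circ$ has $W^Kx_\circ=0$ and $u=W^Vx_\circ\ne0$. Draw independent standard Gaussian states $g_i$ once, and take the inputs

$$X(z,y)=(g_1+yx_\circ,\ \dots,\ g_n+yx_\circ,\ x(z)),\qquad z\in\mathbb B,\quad |y|\le1 .$$

Put

$$\theta(z)=(W^K)^\top W^Qx(z)/\sqrt{d_k},\qquad s=\tfrac12\|\theta\|^2,\qquad v=W^V\theta.$$

For a value update with $\Delta W^Vx_\circ=0$, let $D=\Delta W^V\theta$. For any query update, let $D=W^V(W^K)^\top\Delta W^Qx(z)/\sqrt{d_k}$. Assume $D\ne0$ and normalize it as before. Let $M$ be the one-token slot count for $(s,v,u,D)$, and let $M_n$ be the slot count on the inputs $X(z,y)$.

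**Proposition 9 (Transfer to long contexts).** For $0<\epsilon'<\epsilon<\epsilon''$, almost surely $M(\epsilon'')\le M_n(\epsilon)\le M(\epsilon')$ for all large $n$.

*Proof sketch.* The partitions, outputs and targets converge uniformly. An accurate prefix is stable under such perturbations, whatever its norms (Appendix E).

Theorems 4 and 6 thus govern both kinds of adapter on these contexts, with the positive semidefinite Hessian of $\frac12\|\theta\|^2$.

## 7 Limitations

The error is uniform on a ball of queries. Average error on a particular data distribution may be much cheaper. The upper bounds use large values and exact arithmetic, and their purpose is to show that the lower bounds are tight. Outside the regimes of Theorems 6 and 8, we do not determine the leading constant in the exponent.

The hidden value direction is necessary. If $u=0$, the target is an affine function $T_0+\sum_iz_iT_i$. The $2k$ slots with logits $\beta\pm\delta z_i$ and values $T_0\pm kT_i/\delta$ then compile it, as $\beta\to\infty$ and then $\delta\to0$, whatever the self-score.

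## 8 Discussion and Conclusion

A prefix that must preserve information in the frozen values has to imitate the content's partition function. The difficulty of that task belongs to the frozen head, and it is present even for a rank-one adapter. A target can therefore be observable, and realizable to every tolerance, while no prefix of practical length comes close to it. Under Assumption 1, one eigendecomposition and one water-filling step give a certificate of this obstruction through (2). The exact exponent for wide convex heads remains open.

## Appendix A: Proofs of the reduction

### A.1 Three elementary facts

**Products.** Term counts multiply when exponential sums are multiplied. Multiplication by a single exponential preserves term counts, so the affine part of $s$ can be removed or restored freely.

**Polynomials.** Suppose the exponents of a polynomial lie in a downward-closed set $\Lambda$ of multi-indices. Substitute $(e^{\delta z_i}-1)/\delta$ for each $z_i$. The result is an exponential sum with at most $|\Lambda|$ terms. It converges to the polynomial uniformly on compact sets as $\delta\to0$. In particular, a polynomial of degree $N$ in one linear form costs $N+1$ terms.

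**Trace and rank.** Let $K(g,g')=\sum_{j\le n}\phi_j(g)\psi_j(g')$ with bounded measurable factors, and let $g,g'$ be independent with the same law. Then

$$(\mathbb E|K(g,g)|)^2\le n\,\mathbb EK(g,g')^2.\tag{3}$$

To see this, multiply each $\phi_j(g)$ by the sign of $K(g,g)$, and then change basis so that the $\phi_j$ are orthonormal in $L^2$. The left side becomes $(\sum_j\langle\phi_j,\psi_j\rangle)^2$. This is at most $n\sum_j\|\psi_j\|_{L^2}^2$, which is at most the right side.

### A.2 Proof of Lemma 2

(a) Write $D=\sum_{i\le r}B_i\ell_i$ with vectors $B_i$ and affine scalar functions $\ell_i$. In $FD$, replace each $\ell_i$ by $(e^{\delta\ell_i}-1)/\delta$. For small $\delta$, this gives a vector-valued sum $G=\sum_tc_te^{w_t^\top z}$ with at most $(r+1)n$ terms and $\|e^{-s}G-D\|\le3\epsilon/4$.

Give slot $t$ the logit $\log\eta+w_t^\top z$ and the value $c_t/\eta$. Then $N_S=G$, while $Z_S\to0$ uniformly as $\eta\downarrow0$. The output therefore tends uniformly to $h+e^{-s}G$.

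(b) Put $\rho=Z_S/(e^s+Z_S)$ and $G=N_S-Z_Sv$. Both depend only on $z$, and

$$h_S-h=(1-\rho)e^{-s}G-\rho yu .$$

This is within $\epsilon$ of $D(z)$ at both $y=1$ and $y=-1$, so $\rho b\le\epsilon$.

Choose $z_*$ with $\|D(z_*)\|=1$, and set $f=D(z_*)^\top D$ and $F=D(z_*)^\top G$. Taking $y=0$ gives (1). Since $\max_{\mathbb B}f=1$ and $\min_{\mathbb B}f\ge-1$, we have $f_0+\|f_1\|=1$ and $f_0\ge0$. Finally, $c_t(z+z')=c_t(z)+\nabla c_t^\top z'$, so each slot contributes rank at most two. ∎

### A.3 Proof of Proposition 3

As above, the inputs $x\pm x_\circ$ force $\rho\le\epsilon/b$ at $x$. With $Z=e^{s(x)}$, the prefix's corrections at $x$ and $x'$ are $G/(Z+Z_S)$ and $G/(e^\gamma Z+Z_S)$ for the same vector $G$. Both norms lie in $[1-\epsilon,1+\epsilon]$. Hence

$$1+(1-\rho)(e^\gamma-1)\le\frac{1+\epsilon}{1-\epsilon}.$$

Rearranging proves the claim. ∎

## Appendix B: Proof of the capacity law

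### B.1 Lower bound

Take $F$ from Lemma 2(b). Let $J$ be a diagonal matrix of signs with $HJ=|H|=\operatorname{diag}(|\lambda_i|)$. Put $z_0=\tau f_1/\|f_1\|$, or $z_0=0$ if $f_1=0$. In either case $f(z_0)\ge\tau$.

Let $g,g'$ be independent copies of the Gaussian in the theorem, each conditioned to have norm at most $1-\tau$. Then $z=z_0+(g+Jg')/2$ lies in $\mathbb B$. The cross term of $s(z)$ is $g^\top|H|g'/4$. Thus, for suitable functions $\alpha$ and $\alpha'$,

$$s(z)=\alpha(g)+\alpha'(g')-\tfrac18(g-g')^\top|H|(g-g').$$

The kernel

$$K(g,g')=e^{-\alpha(g)-\alpha'(g')}F(z)=e^{-s(z)}F(z)\,e^{-(g-g')^\top|H|(g-g')/8}$$

has rank at most $2m$.

On the diagonal $g=g'$, the difference $f(z)-f(z_0)$ is odd in $g$, so it is nonnegative with probability at least $1/2$. By (1),

$$\mathbb E|K(g,g)|\ge(\tau-\epsilon)/2.$$

Inequality (1) also gives $|e^{-s}F|\le(1+\epsilon)/(1-\epsilon/b)$. Removing the conditioning and evaluating the Gaussian integral yields

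$$\mathbb EK(g,g')^2\le\left(\frac{1+\epsilon}{1-\epsilon/b}\right)^2P_\tau^{-2}\prod_i(1+|\lambda_i|p_i)^{-1/2}.$$

Now (3) gives (2).

To obtain the capacity bound, take $\tau=2\epsilon$ and let $p$ be $(1-\tau)^3$ times an optimal power allocation. Markov's inequality gives $P_\tau\ge\tau$, so the prefactor in (2) is at least $\epsilon^4/18$. By concavity of the logarithm, the product is at least $\exp((1-\tau)^3C(H))$. ∎

### B.2 Upper bound: large eigenvalues

Write $C=C(H)$ and $\mu=\lceil3C+\log(14k/\epsilon)\rceil$. Split the coordinates into three groups:

$$|\lambda_i|>\mu,\qquad 0\le\lambda_i\le\mu,\qquad -\mu\le\lambda_i<0.$$

For each group, we approximate its factor of $e^{z^\top Hz/2}$ to relative error $e^{-\mu}$ with $e^{O(\mu)}$ terms. The product then has relative error at most $7e^{-\mu}\le\epsilon/2$. Lemma 2(a) and $r\le k+1$ complete the proof.

The first group has fewer than $\mu$ members. Otherwise, giving power $1/\mu$ to $\mu$ of them would show $C\ge\frac\mu2\log2>C$. Power $1/\mu$ on the whole group is therefore feasible, and

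$$\sum_{|\lambda_i|>\mu}\log(1+|\lambda_i|/\mu)\le2C.$$

For $j\ge1$, let block $j$ consist of the $k_j$ coordinates with $2^{j-1}\mu<|\lambda_i|\le2^j\mu$. Since $1+2^{j-1}\ge2^{(j+1)/2}$,

$$\sum_j(j+1)k_j\log2\le4C.\tag{4}$$

The quadratic $t_j=\frac12\sum_{i\in\text{block }j}\lambda_iz_i^2$ is bounded in absolute value by $a_j=2^{j-1}\mu$. Replace $e^{t_j}$ by its Taylor polynomial of degree $8a_j$ in $t_j$. The relative error is at most $e^{a_j}(e/8)^{8a_j}\le e^{-7a_j}$. The product over blocks thus has relative error below $e^{-\mu}/2$.

The polynomial for block $j$ has degree at most $16a_j$ in $k_j$ variables. For any $\vartheta>0$, the number of multi-indices of at most that degree is bounded by

$$e^{16a_j\vartheta}(1-e^{-\vartheta})^{-k_j}\le e^{16a_j\vartheta}(1+1/\vartheta)^{k_j}.$$

Take $\vartheta=4^{-j}$. By (4), the logarithm of the product of these counts is at most

$$\sum_j\big(2^{3-j}\mu+2(j+1)k_j\log2\big)\le8\mu+8C.$$

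The conversion in A.1 now gives the required exponential sum.

### B.3 Upper bound: small eigenvalues

In either remaining group, put $\xi_i=\sqrt{|\lambda_i|}\,z_i$, so that $\|\xi\|^2\le\mu$. For a standard Gaussian vector $g$,

$$e^{\|\xi\|^2/2}=\mathbb Ee^{g^\top\xi},\qquad e^{-\|\xi\|^2/2}=\mathbb E\cos(g^\top\xi).$$

Use $\varphi(t)=\min(e^t,e^{5\mu})$ in the first case and $\varphi=\cos$ in the second. The truncation changes the expectation by at most $\mathbb Ee^{2g^\top\xi-5\mu}\le e^{-3\mu}$. In both cases $\operatorname{Lip}\varphi\le e^{5\mu}$.

The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that composing a function class with a Lipschitz map vanishing at zero increases its expected absolute Rademacher supremum by at most twice the Lipschitz constant. Apply it to $\varphi-\varphi(0)$ after symmetrization. For $n$ independent samples, this gives

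$$\mathbb E\sup_{\|\xi\|^2\le\mu}\Big|\frac1n\sum_{t\le n}\varphi(g_t^\top\xi)-\mathbb E\varphi(g^\top\xi)\Big|\le4\operatorname{Lip}(\varphi)\sqrt{\mu k/n}.\tag{5}$$

By Markov's inequality, some sample has deviation at most three times this bound and also satisfies $\sum_t\|g_t\|\le3n\sqrt k$. Since $k\le e^\mu$, a sample size $n=e^{O(\mu)}$ makes the deviation at most $e^{-3\mu}$.

Jackson's theorem approximates $\varphi$ on $[-R,R]$ to error $\delta$ by a polynomial of degree $O(1+R\operatorname{Lip}(\varphi)/\delta)$. Apply it to each summand with $R=\sqrt\mu\|g_t\|$ and $\delta=e^{-3\mu}$. Then convert the polynomials to exponential sums, with a further error of at most $e^{-3\mu}$.

The total term count is $e^{O(\mu)}$, and the absolute error is at most $4e^{-3\mu}$. The target factor is at least $e^{-\mu/2}$, so the relative error is at most $e^{-\mu}$. ∎

## Appendix C: Proof of the fixed-dimension law

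Let $n=k_++k_-$. If $n=0$, Lemma 2(a) gives $1\le M\le r+1$. Assume $n\ge1$. All constants below depend only on the fixed data, and $\epsilon_0$ is taken sufficiently small.

### C.1 Upper bounds

By Lemma 2(a), it suffices to approximate each of the $n$ nonconstant factors $e^{\lambda_iz_i^2/2}$ to relative error $\epsilon^2$ and multiply the results.

The exponent is bounded in absolute value by $c_1\lambda$. For $N\ge c_1\lambda$, the degree-$N$ Taylor polynomial in that exponent has relative error at most $e^{c_1\lambda}(ec_1\lambda/N)^N$. It costs $2N+1$ terms. If $L\le\lambda$, then $N=O(\lambda)$ suffices.

If $L\ge\lambda$, take $N=\lceil c_2L/\log(eL/\lambda)\rceil$. Then $N/\lambda\ge\frac{c_2}2\sqrt{L/\lambda}$. For large $c_2$, this gives $\log(N/(ec_1\lambda))\ge\frac12\log(eL/\lambda)$. The error is then at most $e^{(c_1-c_2/2)L}<\epsilon^2$.

It remains to improve the convex factors when $L\le\lambda$. Put $\xi=\sqrt{\lambda_i}z_i$ and $\delta=L^{-1/2}$. Poisson summation gives, uniformly in $\xi$,

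$$\frac{\delta}{\sqrt{2\pi}}\sum_{j\in\mathbb Z}e^{-(\xi-j\delta)^2/2}=1+O(e^{-2\pi^2L}).$$

The terms with $|j\delta|>\sqrt{\lambda_i}+3\sqrt L$ contribute $O(e^{-9L/2})$. Discard them and multiply by $e^{\xi^2/2}$. The result is an exponential sum with $O(\sqrt{\lambda L})$ terms and the required relative error.

### C.2 A normal form for the lower bounds

By (1), $|e^{-s}F-f|=O(\epsilon)$. If $f_1=0$, then $f=1$. Otherwise put $w=f_1/(2\|f_1\|)$ and replace $F$ by

$$\frac{e^{s(z)-s(z+w)}F(z+w)-e^{s(z)-s(z-w)}F(z-w)}{\|f_1\|}.$$

The new exponents are affine in $z$, so this function has at most $2m$ terms with affine coefficients. For $\|z\|\le1/2$, it equals $(1+O(\epsilon))e^{s(z)}$.

Remove the affine part of $s$, set the null coordinates of $H_0$ to zero, and rescale the others. For a sufficiently small constant $c_0\le1/(30n)$, and with $a=c_0\lambda$, we obtain

$$F(\xi,\zeta)=(1+\vartheta(\xi,\zeta))\,e^{a(\|\xi\|^2-\|\zeta\|^2)/2},\qquad|\vartheta|\le\eta:=e^{-L/2},\tag{6}$$

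on $[-2,2]^{k_+}\times[-2,2]^{k_-}$. Every matrix $[F(x_i+x'_j)]$ has rank at most $4m$.

### C.3 The case $L\ge\lambda$

Let $N=\lfloor c_0L/\log(eL/\lambda)\rfloor$. If $N=0$, the bound follows from $m\ge1$. Otherwise, let $x,x'$ range over $\{0,1/N,\dots,(N-1)/N\}^n$, and let $J$ reverse the signs of the last $k_-$ coordinates.

After row and column scaling, $[F(x+Jx')]$ becomes $[(1+\vartheta)e^{ax^\top x'}]$. Put $E=[e^{aij/N^2}]_{0\le i,j<N}$. The scaled matrix differs from $E^{\otimes n}$ in norm by at most $\eta N^ne^{an}\le e^{nN-L/4}$.

Let $V=[(i/N)^l]_{0\le i,l<N}$. Expanding the exponential gives

$$E\succeq V\operatorname{diag}(a^l/l!)V^\top.$$

The columns of $V^{-1}$ are the coefficient vectors of the Lagrange polynomials. The $i$th has $\ell_1$ norm at most

$$\frac{(2N)^{N-1}}{i!\,(N-1-i)!}\le(4e)^N.$$

Thus $\|V^{-1}\|\le e^{3N}$. Since $a/N\ge\lambda/L$, we also have $a^l/l!\ge(\lambda/L)^N$ for $l<N$. Therefore

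$$\sigma_{\min}(E^{\otimes n})\ge\exp\big(-nN(6+\log(L/\lambda))\big).$$

This exceeds the perturbation, because $nN(7+\log(L/\lambda))\le7nc_0L<L/4$. Hence $4m\ge N^n$.

### C.4 The case $L\le\lambda$: convex directions

Put $\ell=c_0L/100\le a/100$. By shrinking $\epsilon_0$, we may assume that $\ell$ and $a$ exceed any required constant. Set

$$\sigma=\frac{\pi^2n}{2\ell}\le1,\qquad Y=\big(\sqrt{\sigma/a}\;\mathbb Z\cap[0,1]\big)^{k_+},\qquad p=|Y|\asymp(\lambda L)^{k_+/2}.$$

Let $\Gamma=[e^{-a\|x-x'\|^2/2}]_{x,x'\in Y}$. It is a Kronecker power of the Toeplitz matrix $[e^{-\sigma(i-j)^2/2}]$. By Poisson summation, that matrix has symbol

$$\sqrt{2\pi/\sigma}\sum_{l\in\mathbb Z}e^{-(t+2\pi l)^2/(2\sigma)}\ge\sqrt{2\pi/\sigma}\;e^{-\ell/n},\qquad |t|\le\pi.$$

Its eigenvalues obey the same lower bound, and its row sums are at most $2\sqrt{2\pi/\sigma}$. Consequently, every matrix $\widetilde\Gamma$ with $|\widetilde\Gamma_{xx'}-\Gamma_{xx'}|\le\eta\Gamma_{xx'}$ satisfies

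$$\sigma_{\min}(\widetilde\Gamma)\ge(2\pi/\sigma)^{k_+/2}(e^{-\ell}-2^n\eta)\ge e^{-2\ell}\ge e^{-a/50}.\tag{7}$$

Define $p\times p$ matrices $\Phi(\zeta)$ by

$$\Phi(\zeta)_{xx'}=e^{-a\|x\|^2-a\|x'\|^2}F(x+x',\zeta)=(1+\vartheta)\,\Gamma_{xx'}\,e^{-a\|\zeta\|^2/2}.\tag{8}$$

If $k_-=0$, then (7) gives $4m\ge p$, as required.

### C.5 The case $L\le\lambda$: concave directions

Suppose $k_-\ge1$, and let $N=\lfloor a/(100k_-)\rfloor\asymp\lambda$. For $\omega$ in the torus $\mathbb T^{k_-}$, define

$$P(\omega)=\sum_{j\in\mathbb Z^{k_-},\ \|j\|_\infty\le N}\Phi(j/N)\,\omega^j .$$

**The determinant is not too small.** By (8), $P(1,\dots,1)$ is a scalar at least one times a matrix covered by (7). Hence $|\det P(1,\dots,1)|\ge e^{-ap/50}$.

Mahler (1962) proves that if a nonzero polynomial $Q$ has degree at most $d_i$ in its $i$th variable, then the sum of the absolute values of its coefficients is at most

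$$2^{\sum_id_i}\exp\int\log|Q|.$$

The integral is over the torus with normalized Haar measure. Up to a monomial factor, $\det P$ is such a polynomial with $d_i=2Np$. Therefore

$$\int\log|\det P|\ge-ap/50-2k_-Np\log2\ge-ap/25.$$

Consider the subgroup of the torus whose coordinates are $N$th roots of unity. By averaging, it has a coset $\Omega$ on which the mean of $\log|\det P|$ is at least $-ap/25$. The block-diagonal matrix $\mathsf B=\bigoplus_{\omega\in\Omega}P(\omega)$ has order $\bar p=pN^{k_-}$ and satisfies

$$\log|\det\mathsf B|\ge-a\bar p/25,\qquad\|\mathsf B\|\le2p(3N)^{k_-}\le e^{a/10}.\tag{9}$$

The last inequality holds because $p$ and $N$ are polynomially bounded in $a$, and $a$ is large.

**The matrix is close to low rank.** Let $\mathsf T$ have blocks $\Phi((i-j)/N)$, where $i\in\{-N,\dots,2N\}^{k_-}$ and $j\in\{0,\dots,N-1\}^{k_-}$. Up to row and column scaling, its entries are

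$$F\big((x,i/N)+(x',-j/N)\big).$$

All arguments lie in the domain of (6), and $\operatorname{rank}\mathsf T\le4m$.

Let $\mathsf T_0$ retain only the blocks with $\|i-j\|_\infty\le N$. By (8), every deleted entry has absolute value at most $2e^{-a/2}$. Define block matrices by $\mathsf U_{\omega i}=\omega^iI_p$ and $\mathsf W_{j\omega}=N^{-k_-}\omega^{-j}I_p$, for $\omega\in\Omega$. Each block column of $\mathsf T_0$ contains every coefficient of $P$, so

$$(\mathsf U\mathsf T_0\mathsf W)_{\omega\omega'}=P(\omega)\,N^{-k_-}\sum_j(\omega/\omega')^j=P(\omega)\,\mathbf 1_{\omega=\omega'}.$$

Thus $\mathsf U\mathsf T_0\mathsf W=\mathsf B$. All dimensions are polynomially bounded in $a$, and the entries of $\mathsf U$ and $\mathsf W$ have modulus at most one. It follows that $\|\mathsf B-\mathsf U\mathsf T\mathsf W\|\le e^{-a/4}$ for large $a$.

**Conclusion.** If $4m\le\bar p/2$, at least half of the singular values of $\mathsf B$ are at most $e^{-a/4}$. Then

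$$\log|\det\mathsf B|\le\frac{\bar p}2\Big(\frac a{10}-\frac a4\Big)=-\frac{3a\bar p}{40},$$

which contradicts (9). Therefore $m>\bar p/8\asymp(\lambda L)^{k_+/2}\lambda^{k_-}$. ∎

## Appendix D: Proof of the wide-head exponent

Remove the affine part of $s$. Since $D$ is constant, $f=1$ in (1).

Let $N=\lceil e^\lambda\rceil$ and $\delta=3\sqrt{\lambda/k}=o(1)$. Draw $N$ independent uniform vectors from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, the probability that some pair has inner product exceeding $\delta$ in absolute value is at most $N^2e^{-9\lambda/2}<1$.

Fix a family with no such pair and divide it by $\sqrt{2+2\delta}$. The resulting points satisfy $1-2\delta\le\|x_i-x_j\|^2\le1$ for $i\ne j$.

The matrix $[F(x_i-x_j)]$ has rank at most $2m$. Its diagonal entries lie between $1-\epsilon$ and a constant, and its other entries are $O(e^{-(1-2\delta)\lambda/2})$. Inequality (3), with the uniform law on indices, gives

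$$\log m\ge(1-2\delta)\lambda-O(1).$$

For the upper bound, use (5) with $\varphi=\cos$ and $\mu=\lambda$. Some sample of size $n=O(\lambda ke^\lambda)$ has uniform deviation at most $\epsilon e^{-\lambda/2}/8$ and satisfies $\sum_t\|g_t\|\le3n\sqrt k$. A Taylor polynomial of degree $O(\sqrt\lambda\|g_t\|+\lambda)$ approximates the $t$th cosine to the same error.

Converting these polynomials gives an exponential sum with relative error at most $\epsilon/2$. It has $O(n(\sqrt{\lambda k}+\lambda))=e^{(1+o(1))\lambda}$ terms, so Lemma 2(a) gives the upper bound. Finally,

$$C(-\lambda I_k)=\tfrac k2\log(1+\lambda/k)=(\tfrac12+o(1))\lambda.\qquad∎$$

## Appendix E: Proof of the long-context transfer

For a standard Gaussian vector $g$,

$$\mathbb Ee^{\theta^\top g}=e^{\|\theta\|^2/2},\qquad\mathbb E\big[g\,e^{\theta^\top g}\big]=\theta\,e^{\|\theta\|^2/2}.$$

The integrands are continuous in $\theta$ and have integrable envelopes on compact sets. Their empirical means therefore converge uniformly on compact sets, almost surely. The readout token contributes only $O(1)$ to each unnormalized sum.

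Consequently, uniformly in $(z,y)$, we have $Z/(ne^s)\to1$. The frozen output tends to $v+yu$, and the target tends to $v+yu+D$. The factor $n$ is absorbed by adding $\log n$ to every prefix logit.

It remains to check stability. Let one prefix give outputs $o$ and $o'$ at the same query, with content data $(Z,h)$ and $(Z',h')$, where $Z'=(1+\delta)Z$ and $|\delta|<1$. Then

$$o'-o=\frac{Z'(h'-h)+\delta Z(h-o)}{Z'+Z_S},$$

and hence

$$\|o'-o\|\le\|h'-h\|+\frac{|\delta|}{1-|\delta|}\|h-o\|.$$

For an accurate prefix, $\|h-o\|$ is at most the adapter effect plus the tolerance. Moving an accurate prefix between the finite and limiting problems, in either direction, therefore increases its error by $o(1)$, uniformly over its length and norms. This proves both inequalities. ∎
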